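\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Slow and Fast Paths to Popular Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study markets where small groups of agents with strict and complete preferences exchange houses by majority vote. Kondratev and Nesterov showed that random exchanges reach a popular matching if there is one, and asked how long this takes and what happens otherwise. We answer both questions for large markets with $n$ agents and at least $(1+\varepsilon)n$ houses in which all available exchanges have comparable probabilities.

Such a market is slow for \emph{every} preference profile. If more than a certain constant number of agents start without their first or second house, then with high probability it needs $n^{\Omega(n)}$ exchanges. With uniformly random preferences and $\alpha n$ houses, $\alpha\ge1.43$, it needs $N^{1+o(1)}$ exchanges, where $N$ is the number of all matchings. If no popular matching exists, the three-agent market has a unique stationary distribution, which is concentrated on Pareto dominated matchings. If preferences are random or houses are sufficiently numerous, the ranks of the allocated houses follow an explicit law.

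In contrast, for every profile, greedy majority exchanges reach a minimal envy matching within $2n^2$ rounds. Under random turns, their recurrent states are exactly the minimal envy matchings.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the tenants of a housing program may rearrange their houses on their own. A few of them meet, somebody suggests how to reallocate their houses and the vacant ones, and the suggestion is carried out if most of those who move gain. Trade stops at a matching that no majority wants to change, that is, at a \textbf{popular matching}. \cite{KN} proved that groups of three are enough: random exchanges among at most three agents reach a popular matching with probability one, provided that it exists. Example~1 shows why they may take a long way.

\medskip

\textbf{Example 1.} Four agents rank five houses as in Table~1.

\begin{center}
Table 1. Preference profile and matching $\mu$ \\* \vskip 1mm
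\begin{tabular}{|c|c|c|c|}
\hline
1 & 2 & 3 & 4 \\
\hline
a & b & c & \underline{d} \\
c & d & \underline{a} & a \\
\underline{b} & \underline{c} & b & b \\
d & a & d & c \\
e & e & e & e \\
\hline
\end{tabular}
\end{center}

\medskip

The only popular matching is $(1a,2b,3c,4d)$, one exchange away from $\mu=(1b,2c,3a,4d)$. But agents 1 and 2 can also outvote agent 4 and obtain $(1c,2d,3a,4e)$. They gain one position each, while agent 4 loses four. The vote does not register the size of these changes.

\cite{KN} leave two questions about this market open. How fast does it converge? And if there is no popular matching, does it settle into a stationary distribution that could take the place of one? We answer both for large markets with $n$ agents and at least $(1+\varepsilon)n$ houses.

Our first result is that no preference profile is easy (Theorem~2). If more than a certain constant number of agents start with neither their first nor their second house, as defined in Section~2, then with high probability the market needs at least $n^{cn}$ exchanges, for a small constant $c>0$. This holds even if all agents have different favourites. It holds for groups of any bounded size, and even if a planner who knows all preferences can tilt the odds of the exchanges by a factor $n^{c}$.

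For uniformly random preferences we find the exact exponent (Theorem~3). With $\alpha n$ houses, $\alpha\ge1.43$, bounded odds, and a start that does not depend on the preferences, the market needs $N^{1+o(1)}$ exchanges, where $N$ is the number of matchings. To this order, voting is no better than drawing matchings at random until a popular one appears.

Our second result describes what the market does instead of converging. If no popular matching exists, the stationary distribution is unique, and almost all of its mass lies on matchings that lose some vote by $\Omega(n)$ to zero (Theorem~4). For most profiles, and for all profiles if there are sufficiently many houses per agent, the ranks follow a law that does not depend on the profile (Theorem~5). When all exchanges are equally likely, the share of agents whose house is in the top fraction $u$ of their list is close to
\[
\frac{\lambda u}{1-u+\lambda u},\qquad \lambda\approx 11.6 .
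\]

The market of \cite{KN} lets a majority move an agent whose house nobody takes, and the proofs of Theorems 2--5 use this. For random preferences, the form of the rank law and an exponential lower bound survive when such exchanges are forbidden (Proposition~1).

Our third result is positive and needs no spare houses (Theorem~6). Let each agent in turn claim the best house whose owner can be compensated, and let that owner take his own favourite. These are still majority exchanges among at most three agents. For every profile and every order of turns they reach a \textbf{minimal envy matching} within $2n^2$ rounds. Under random turns, the recurrent matchings are exactly the minimal envy matchings. Thus the equivalence between minimal envy and majority rule found by \cite{KN} has a dynamic form that holds even when no popular matching exists.

The rest of this section reviews earlier work. Section~2 gives the model, Section~3 treats convergence time, Section~4 the long run, and Section~5 greedy exchanges. Section~6 concludes. The proofs are in the appendix.

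\subsection{Background on majority dynamics and random paths}

Popularity is due to \cite{Gardenfors}, and \cite{AIKM} characterized it in house allocation. \cite{Mahdian} showed that, with uniformly random preferences and $\alpha n$ houses, a popular matching exists with probability tending to one if $\alpha$ exceeds a threshold $\alpha^*\approx1.42$. Sequences of majority improvements chosen by a planner were studied by \cite{AK} and, for two-sided preferences, by \cite{BHHKW} and \cite{Kavitha26}. For exchanges among three agents, \cite{KN} construct a path of quadratic length. These papers concern the existence of short paths, not the length of a random one.

The closest results on random paths concern marriage markets, where \cite{RVV} proved convergence to stability. \cite{AGMRV} constructed markets in which random better and best responses take exponential time. \cite{Rudov} proved exponential bounds for a broad class of markets, even after a small perturbation of the stable matching. Both papers also identify classes of preferences with polynomial convergence. From them we take the idea of comparing the market with a biased random walk, and from Rudov the notion of $\kappa$-random dynamics. Our lower bound differs in that it is superexponential and places no condition on the preferences.

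\cite{BCDLS} characterize the top cycle of the majority relation when there are as many houses as agents, and show that it usually contains all or almost all matchings. That result says where majorities can go; ours say where they are likely to be. Markov chains based on the majority relation are a classical tool in voting \citep{Laslier}, and \cite{BB} give an urn process that approximates maximal lotteries.

Our greedy exchanges are adapted from the algorithm of \cite{KN}, which schedules them centrally and stops if there is no popular matching. They also resemble the evictions in cuckoo hashing \citep{PR}. The proofs use double counting, exponential drift bounds in the manner of \cite{Hajek}, and the fact that the Chernoff--Hoeffding bounds hold for sampling without replacement \citep{Hoeffding}.

\section{The Model}

A \textbf{problem} consists of a set $I$ of $n\ge3$ agents, a set $H$ of $m\ge n$ houses, and a strict ranking of all houses by each agent. The rank of house $h$ for agent $i$ is $r_i(h)\in\{1,\dots,m\}$, where 1 is best. Having no house is worst: $r_i(\emptyset)=m+1$. Preferences are \textbf{uniformly random} if the rankings are independent and uniform.

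A \textbf{matching} $\mu$ gives each agent a house or $\emptyset$, and no house to two agents. The number $N$ of matchings satisfies $(m/e)^n\le N\le(m+1)^n$. A matching $\mu$ is \textbf{popular} if there is no $\nu$ such that more agents prefer $\nu$ to $\mu$ than $\mu$ to $\nu$.

The \textbf{first house} $FH(i)$ is the best house of agent $i$. His \textbf{second house} $SH(i)$ is his best house among those that are nobody's first house, if there are any. An agent is \textbf{satisfied} if he holds his first or second house.

Fix $k\ge3$. When one matching is replaced by another, the agents whose assignment changes are the \textbf{movers}. Each of them is a \textbf{winner} or a \textbf{loser}. The replacement is an \textbf{exchange} if it has at most $k$ movers and more than half of them are winners. For $k=3$ these are the local popular exchanges of \cite{KN}.

A \textbf{minimal envy matching} first minimizes the number of agents who prefer some house to their own. Subject to this, it minimizes the same number after the other agents leave with their houses. We use the following known facts.

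\medskip

\noindent\textbf{Theorem 1} (\citealp{AIKM}, for (i); \citealp{KN}, for (ii) and (iii)).
\begin{itemize}
\item[(i)] A matching is popular if and only if every first house is held by an agent who ranks it first and all agents are satisfied.
\item[(ii)] A matching has minimal envy if and only if every first house is held by an agent who ranks it first and, subject to this, the number of satisfied agents is maximal.
\item[(iii)] A matching is popular if and only if it admits no exchange.
\end{itemize}

\medskip

A \textbf{$\kappa$-random market} is a random sequence $\mu_0,\mu_1,\dots$ in which each step is an exchange, until a popular matching is reached. Given the history, the probabilities of any two available exchanges differ by a factor of at most $\kappa$. Apart from this they may depend on the history and on the profile in any way. Let $\tau$ be the number of exchanges made before a popular matching is reached.\footnote{Time counts exchanges throughout Sections 3 and 4. Counting unsuccessful meetings as well would only increase $\tau$.}

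The main example is the Markov chain of \cite{KN}, which we call the \textbf{vote-based market}. Here $k=3$, and the probability of an exchange with $b$ winners and $l$ losers is proportional to a weight $w(b,l)>0$. The weights stay fixed as $n$ grows.

\section{The Length of Random Paths to Popular Matchings}

Our first main result bounds the convergence time from both sides, uniformly over profiles.

\medskip

\noindent\textbf{Theorem 2.} For each $k\ge3$ there are $c>0$ and $d_0$ with the following properties. Fix $\varepsilon>0$ and consider any problem with $m\ge(1+\varepsilon)n$.
\begin{itemize}
\item[(i)] Let $n$ be large and $\kappa\le n^c$. If $d\ge d_0$ agents are unsatisfied in $\mu_0$, then every $\kappa$-random market satisfies
\[
\Pr(\tau\le n^{cn})\le n^{-cd}.
\]
\item[(ii)] Fix $\kappa$ and $\delta>0$, and let $n$ be large. If a popular matching exists, then every $\kappa$-random market satisfies $\E\tau\le N^{1+\delta}$, for every $\mu_0$.
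\end{itemize}

\medskip

Here and below, how large $n$ must be depends only on the fixed parameters, not on $m$ or the profile. We have not tried to optimize $c$.

To see the idea, count for each agent the vacant houses that he prefers to his own. A winner rarely reduces this number by a large factor, whereas a loser usually raises it to order $m$. So, as long as few agents have many better vacant houses, almost every exchange adds to their stock. Once there are many such agents, they supply the votes for a great number of exchanges. Almost none of these gives anyone his first or second house, and a constant share of them displaces a satisfied agent.

For typical preferences the upper bound is the truth.

\medskip

\noindent\textbf{Theorem 3.} Fix $k\ge3$, $\kappa$, $\alpha>1$ and $\delta>0$. Let $m=\lfloor\alpha n\rfloor$, let the preferences be uniformly random, and let $\mu_0$ be independent of them. In every $\kappa$-random market, $\tau\ge N^{1-\delta}$ with probability tending to one.

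\medskip

Together with Theorem~2(ii), Markov's inequality and the existence result of \cite{Mahdian}, this gives the following.

\medskip

\noindent\textbf{Corollary 1.} If in Theorem~3 we have $\alpha>\alpha^*$, then $\ln\tau/\ln N\to1$ in probability.

\medskip

By Theorem~1(i) there are at most $2^n=N^{o(1)}$ popular matchings. Drawing matchings uniformly at random therefore has the same exponent.

\section{The Market in the Long Run}

We now turn to the vote-based market, beginning with the case in which it cannot stop.

\medskip

\noindent\textbf{Theorem 4.} Fix the weights and $\varepsilon>0$. There is $c>0$ such that the following holds for large $n$ and every problem with $m\ge(1+\varepsilon)n$ and no popular matching.
\begin{itemize}
\item[(i)] The vote-based market has a unique stationary distribution $\pi$ and converges to it from every initial matching.
\item[(ii)] Every matching $\mu$ has $\pi(\mu)\le n^{-cn}$.
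\item[(iii)] With $\pi$-probability at least $1-e^{-cn}$, at least $cn$ agents can simultaneously move to vacant houses that they prefer.
\end{itemize}

\medskip

So the limit that \cite{KN} suggested does exist, but a matching drawn from it is far from popular. To describe such a matching, let $F_\mu(u)$ be the share of agents with $r_i(\mu(i))\le um$, for $u\in[0,1]$. Put
\[
G_\lambda(u)=\frac{\lambda u}{1-u+\lambda u},\qquad \omega=\frac{w(3,0)}{w(2,1)},
\]
and let $\lambda^*$ be the positive solution of
\begin{equation}\label{eq:lambda}
(\lambda+2-\omega)\int_0^1\frac{1-u}{1-u+\lambda u}\,du=2 .
\end{equation}
We show in the appendix that it exists and is unique.

\medskip

\noindent\textbf{Theorem 5.} Fix the weights and $\varepsilon,\delta>0$. There are $C,c>0$ such that the following holds for large $n$, for all profiles if $m\ge Cn$, and for all but a vanishing share of profiles if $m\ge(1+\varepsilon)n$. The vote-based market satisfies
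\[
\Pr\Big(\sup_u|F_{\mu_t}(u)-G_{\lambda^*}(u)|>\delta\Big)\le e^{-cn}
\]
\begin{itemize}
\item[(i)] for every $t\ge Cn$, and hence under $\pi$, if no popular matching exists;
\item[(ii)] for every $t$ with $Cn\le t\le n^{cn}$, if at least half of the agents are unsatisfied in $\mu_0$.
\end{itemize}

\medskip

For equal weights, \eqref{eq:lambda} gives $\lambda^*\approx11.61$. The average agent then prefers about $15.9\%$ of all houses to his own. Table~2 gives more detail.

\begin{center}
Table 2. The rank law for equal weights \\* \vskip 2mm
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Top part of the list & 1\% & 5\% & 10\% & 25\% & 50\% \\
\hline
Agents with a house in it & 10.5\% & 37.9\% & 56.3\% & 79.5\% & 92.1\% \\
\hline
\end{tabular}
\end{center}

\medskip

One may want to forbid exchanges that harm a bystander. In a trading chain each mover takes the house of the next, and the last takes a vacant house. Call an exchange \textbf{direct} if it is a single trading chain or cycle and the house of any loser is taken by a winner. The exchange that outvotes agent 4 in Example~1 is direct.

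\medskip

\noindent\textbf{Proposition 1.} Fix the weights, $\alpha>1$ and $\delta>0$, and restrict the vote-based market to direct exchanges. Let $m=\lfloor\alpha n\rfloor$, let the preferences be uniformly random, and let $\mu_0$ be independent of them and match every agent. There are $C,c>0$ such that, with probability tending to one, $\tau>e^{cn}$ and $\sup_u|F_{\mu_t}(u)-G_\lambda(u)|\le\delta$ for all $Cn\le t\le e^{cn}$. Here $\lambda$ solves \eqref{eq:lambda} with $3\omega/2$ in place of $\omega$.

\section{Greedy Exchanges and Minimal Envy Matchings}

Call a house \textbf{secure} if its owner ranks it first. In the \textbf{greedy market} the agents take turns. On his turn, agent $i$ considers his best house $h$ among those that are not secure. If there is no such house, or he does not prefer it to what he has, nothing happens. Otherwise:
\begin{enumerate}
\item agent $i$ takes $h$;
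\item if $h$ had an owner $j$, then $j$ takes $FH(j)$;
\item if $FH(j)$ had an owner other than $i$, that owner receives what $i$ had.
\end{enumerate}
Agents $i$ and $j$ gain, so this is an exchange with at most three movers. It requires no memory and no knowledge of the second houses. In Example~1, a turn of agent 1 leads from $\mu$ straight to the popular matching.

A \textbf{round} is a stretch of time in which every agent has at least one turn.

\medskip

\noindent\textbf{Theorem 6.} Consider the greedy market for any problem with $m\ge n$ and any initial matching.
\begin{itemize}
\item[(i)] For every order of turns, the matching has minimal envy after $2n^2$ rounds and at all later times. In particular, if a popular matching exists, the market has stopped at one.
\item[(ii)] Suppose that each turn goes to an independent, uniformly chosen agent. Then a matching is recurrent if and only if it has minimal envy, and the uniform distribution on minimal envy matchings is stationary.
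\end{itemize}

\medskip

\textbf{Example 2.} Let three agents rank three houses in the order $a,b,c$. No popular matching exists. The greedy market cycles through $(1a,2b,3c)$, $(1c,2a,3b)$ and $(1b,2c,3a)$, so the agents take turns in holding the worst house. The other three complete matchings form a second cycle. Hence the stationary distribution in (ii) need not be unique.

\section{Conclusions}

With a constant share of spare houses, random majority exchanges are not a practical way to reach a popular matching, whatever the preferences. Nor do they select a good substitute when none exists. Majority rule itself is not the obstacle, since greedy majority exchanges quickly reach minimal envy in every problem.

Three questions remain. We do not know whether the exponent in Corollary~1 holds for every profile when $k=3$ and the initial matching is random. Our lower bounds do not cover $m=(1+o(1))n$. Finally, we have not determined how strongly a market must favour unanimous exchanges before some profiles become easy.

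\bigskip

{\bf\large APPENDIX}

\medskip

Until the proof of Theorem~6 we assume that $m\ge(1+\varepsilon)n$ and that $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. In a $\kappa$-random market, a share $p$ of the available exchanges has probability between $p/\kappa$ and $\kappa p$.

Let $\Xi_t\ge0$ be a process and $\zeta$ a stopping time such that $\E[\Xi_{t+1}\mid\text{history}]\le q\Xi_t+b$ whenever $t<\zeta$, where $q,b\ge0$. Induction on $t$ gives
\begin{align}
\E[\Xi_t\mathbf 1_{\zeta\ge t}]&\le q^t\,\Xi_0+b/(1-q)&&\text{if }q<1,\label{eq:d1}\\
\E\,\Xi_{\min(t,\zeta)}&\le \Xi_0+bt&&\text{if }q\le1.\label{eq:d2}
\end{align}

For a matching $\mu$, let $V$ be the set of vacant houses, $v=|V|\ge m-n$, and let $Z$ be the number of available exchanges. Let $\rho_i$ be the number of houses in $V$ that $i$ prefers to $\mu(i)$. If $\nu$ differs from $\mu$ for at most $k$ agents, let $\rho_i^+$ be the number of houses in the \emph{old} set $V$ that $i$ prefers to $\nu(i)$. It differs by at most $k$ from the value of $\rho_i$ at $\nu$.

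A matching is \emph{almost popular} if it differs from some popular matching for at most one agent. Let $\sigma\le\tau$ be the first time at which the market is almost popular.

Put $K=2k+5$, $D=kK+k+1$ and $\beta=1/(2kK+1)$. For a parameter $B\in[3,n^\beta]$ let
\[
L=\frac{m-n}{B^K},\qquad M=\Big\lfloor\frac{\min(n,m-n)}{kB^K}\Big\rfloor .
\]
Then $kM\le L$, $L\ge cm/B^K$ and $M\ge cn/B^K\ge cn^{5/6}$. The \emph{level} of agent $i$ is $\log_B(\rho_i/L)$, truncated to the interval $[0,K]$. Let $\Phi(\mu)$ be the sum of the $M$ largest levels.

\medskip

\noindent\textbf{Lemma 1.} The following holds with a constant $C$ that depends only on $k$ and $\varepsilon$.
\begin{itemize}
\item[(a)] If $\nu$ differs from $\mu$ for at most $k$ agents, then $|\Phi(\nu)-\Phi(\mu)|\le kK+1$.
\item[(b)] If $\mu$ is not almost popular and $\Phi(\mu)\le2M$, then all but a share $C/B$ of the exchanges raise $\Phi$ by at least $k+1$.
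\item[(c)] If $\Phi(\mu)\ge M/2$, then at least $M/(2K)$ agents have $\rho_i>L$. Moreover, given sets $T_i\subset H\cup\{\emptyset\}$ of size at most two, all but a share $C/B$ of the exchanges are \emph{plain}: they have exactly $k$ movers, and each mover $i$ takes a vacant house outside $T_i$.
\end{itemize}

\medskip

\textsl{Proof}. (a) As a function of $\rho$, the level has slope at most $1/L$. Hence changing $M$ values of $\rho$ by at most $k$ each changes the sum of their levels by at most $kM/L\le1$. In addition, the level of each mover changes by at most $K$.

(b) Call a mover \emph{free} if the winners other than him are more than half of all movers. Every loser is free. If there are at least three movers and no loser, then every mover is free. We discard five kinds of exchanges.

\emph{1. Exchanges with at most two movers.} To an exchange with two movers we can add a third mover who takes a vacant house, in at least $(n-2)(v-2)$ ways. Each result arises at most three times. So the share of exchanges with two movers is $O(1/v)$.

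Now let a single mover $a$ take a vacant house $h$. Call this exchange \emph{extendable} if some agent $j\ne a$ prefers a house $g\ne h$ to $\mu(j)$. In that case let $j$ take $g$, and add a third mover. He is the owner of $g$ if $g$ has an owner other than $a$, and is arbitrary otherwise. He can take any of at least $v-2$ vacant houses. Each result arises at most three times, so the share of extendable exchanges is at most $3/(v-2)$.

If the exchange is not extendable, then each $j\ne a$ either holds $FH(j)$, or holds his house of rank two and has $FH(j)=h$. Some agent $j$ is of the second kind. Otherwise, by Theorem~1(i), moving $a$ to his best vacant house would give a popular matching. Also $h\neq FH(a)$, since otherwise the exchange itself would give a popular matching. So $a$ is the only agent with rank above two, and $h=FH(j)$. Hence there is at most one such exchange. The move of $j$ to $h$ is then extendable, so $Z\ge v-2$. Altogether we have discarded a share $O(1/v)$.

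\emph{2. Some mover $a$ with $\rho_a\ge BL$ does not take a vacant house, or has $\rho_a^+<\rho_a/B$.} Fix $a$. Group the exchanges in which $a$ moves by the other movers and their destinations. Each group contains at least $\rho_a-k$ exchanges, because $a$ can take any better vacant house that the others leave. At most $\rho_a/B+k+1$ of its members are discarded on account of $a$, which is a share of at most $3/B$. An exchange has at most $k$ movers, so summing over $a$ gives a share of at most $3k/B$.

\emph{3. Some free mover $a$ has $\rho_a^+<(m-n)/B$.} Use the same groups. Whether $a$ is free depends only on the group. If he is, the group has at least $v-k$ members, of which at most $(m-n)/B+k+1$ are discarded. Again the total share is at most $3k/B$.

\emph{4. There are a loser $a$ of level above 3 and a winner $b$ of level at most 2.} Fix $a$ and $b$, and group by the other movers and their destinations. A group has at most $(v+k)(B^2L+k)$ such members. If it has one, it also contains every exchange in which $a$ takes a better vacant house and $b$ takes any vacant house. There are at least $(B^3L-k)(v-k)$ of these. The total share is at most $2k^2/B$.

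\emph{5. The exchange is not of kind 1 or 2, and all movers have level above 2.} Then all movers take vacant houses and one of them is free. Leave him at his old house and give his destination to any of at least $n-k$ non-movers. The result is an exchange. Since $\Phi\le2M$, fewer than $M$ agents have level above 2, so each result arises at most $kM$ times. The share is at most $kM/(n-k)\le2/B$.

Consider a remaining exchange. It has a mover of level at most 2. Either he is free, or he is a winner and there is a loser, whose level is then at most 3. So some free mover $a$ has level at most 3. Computed from $\rho^+$, the new level of $a$ is at least $K-1$, and every other mover loses at most one level.

Take the $M$ agents with the largest levels at $\mu$. If $a$ is not among them, put him in place of the lowest, whose level is at most 2. This set shows that $\Phi$ rises by at least
\begin{equation}\label{eq:gain}
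(K-1)-3-(k-1)-1=k+1,
\end{equation}
where the last unit accounts for the change of $V$, as in (a).

(c) The first claim holds because levels are at most $K$. Letting any $k$ of these agents take distinct better vacant houses gives $Z\ge c(ML)^k\ge c(nm)^kB^{-2kK}$. A mover who does not take a vacant house takes $\emptyset$ or the house of another mover. So at most $Cn^km^{k-1}$ exchanges are not plain. Their share is at most $CB^{2kK}/m\le C/B$. \hfill$\blacksquare$

\medskip

Given sets $T_i$ as in Lemma~1(c), let $X(\mu)$ be the number of agents with $\mu(i)\in T_i$, and let
\[
Y=X-\min(\Phi,M).
\]
By Lemma~1(a), moving at most $k$ agents changes $Y$ by at most $D$.

\medskip

\noindent\textbf{Lemma 2.} Consider a $\kappa$-random market.
\begin{itemize}
\item[(a)] Let $B=n^\beta$, $\kappa\le B^{1/4}$ and $z=B^{1/(4D)}$. If $\mu_t$ is not almost popular, then
\[
\E[z^{Y(\mu_{t+1})}\mid\text{history}]\le(1-1/n)\,z^{Y(\mu_t)}+z^{n/2+k}.
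\]
\item[(b)] Let $\kappa$ be fixed and let $B$ be a sufficiently large constant. Then for every $\mu_0$ and $t\ge n$ we have $\Pr(\sigma\ge t,\ \Phi(\mu_t)<M)\le e^{-cn}$.
\end{itemize}

\medskip

\textsl{Proof}. (a) If $X<n/2$, then the next value of $Y$ is at most $n/2+k$. Let $X\ge n/2$. We claim that at most a share $C/B$ of the exchanges raise $Y$, and at least a share $1/(6k)$ lower it by one or more.

If $\Phi<M/2$, this follows from Lemma~1(b), since $X$ rises by at most $k$. Let $\Phi\ge M/2$. All but a share $C/B$ of the exchanges are plain and do not lower $\min(\Phi,M)$. This follows from Lemma~1(c), together with Lemma~1(b) if $\Phi\le2M$ and Lemma~1(a) otherwise. Such an exchange does not raise $Y$, and it lowers $Y$ by at least one if it moves an agent counted by $X$.

In any plain exchange we can replace a free mover by a non-mover counted by $X$, in at least $n/2-k$ ways. Each result arises at most $kn$ times, and at least half of all exchanges are plain. So at least a share $1/(5k)$ of the exchanges move an agent counted by $X$. The claim follows, and it gives
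\[
\E z^{\Delta Y}\le1+\frac{C\kappa z^D}{B}-\frac{1-1/z}{6k\kappa}\le1+CB^{-1/2}-\frac{B^{-1/4}}{12k}\le1-\frac1n .
\]

(b) Before time $\sigma$, if $\Phi\le2M$, then $\E2^{-\Delta\Phi}\le2^{-k-1}+2^DC\kappa/B\le1/2$. Otherwise the next value of $2^{-\Phi}$ is at most $2^{D-2M}$. By \eqref{eq:d1} and Markov's inequality, the probability in question is at most $2^M(2^{-t}+2^{D+1-2M})$. Finally, $cn\le M\le n/2$. \hfill$\blacksquare$

\medskip

Call a matching \emph{non-wasteful} if all $\rho_i$ are zero. Popular matchings and outcomes of serial dictatorship are non-wasteful.

\medskip

\noindent\textbf{Lemma 3.} Let $\mu^*$ be non-wasteful. Suppose that $\mu$ agrees with $\mu^*$ outside a set $U$ of at least six agents, two of whom have $\rho_i\ge8$. Then for some $\ell=O(|U|)$ one can go from $\mu$ to $\mu^*$ in $\ell$ exchanges, and also in $\ell+1$ exchanges.

\medskip

\textsl{Proof}. Two agents with $\rho_i\ge8$ can make a \emph{sweep}. They choose disjoint sets of four better vacant houses and move through them together, from worst to best. Each of these four exchanges may also unmatch one other agent. Any two unmatched agents can make a sweep.

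Use a first sweep to ensure that four agents of $U$ are unmatched, and keep two of them, $a$ and $b$, in reserve. Each later sweep is made by two unmatched agents of $U\setminus\{a,b\}$. It unmatches four previously matched agents of $U$, or all of them if there are fewer. There are always at least two, so the next sweep is possible. After $O(|U|)$ sweeps, only the last pair is matched in $U$.

Now $a$ and $b$ sweep through houses outside $\mu^*(I)$ and unmatch this pair. The houses $\mu^*(U)$ are then vacant. Since $\mu^*$ is non-wasteful, every agent of $U$ prefers his house in $\mu^*$ to what he has. They move there one at a time. Letting $a$ and $b$ move together saves one exchange. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 2}. (i) Use Lemma~2(a) with $T_i=\{FH(i),SH(i)\}$. A popular matching has $Y=n$, so an almost popular one has $Y\ge n-D$. Also $Y(\mu_0)\le n-d$. By \eqref{eq:d2},
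\[
\Pr(\sigma\le t)\le z^{D-d}+t\,z^{D+k-n/2}.
\]
Let $d_0=2D$. For $t\le z^{n/4}$ the right side is at most $z^{-d/2}+z^{-n/5}\le z^{-d/8}$. With $c=\beta/(32D)$ we have $n^c=z^{1/8}\le B^{1/4}$, and so
\begin{equation}\label{eq:sigma}
\Pr(\sigma\le n^{cn})\le n^{-cd}.
\end{equation}
Since $\tau\ge\sigma$, this proves (i).

(ii) We may assume that $\delta$ is small. It is enough to show that, after any history, the market stops within $O(n)$ exchanges with probability at least $m^{-(1+O(\delta))n}$, where the constant in $O(\delta)$ depends only on $k$.

Take a constant $B$ as in Lemma~2(b), so large that $4M\le\delta n$. With probability at least $1/2$, within $n$ exchanges the market is almost popular or has $\Phi\ge M$. Every available exchange has probability at least $c(nm)^{-k}$. An almost popular matching is at most one exchange away from a popular one, because popular matchings are non-wasteful. So assume that $\Phi\ge M$, and fix a popular matching $\mu^*$.

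We maintain a set $U$, initially $I$, such that $|U|\ge\delta n$ and the agents outside $U$ hold their houses in $\mu^*$. Let $\Phi_U$ be the sum of the $M$ largest levels in $U$.

Suppose that $\Phi_U\ge M/2$. Let $W$ be a set of $M$ houses, and let $\mathcal P$ be a set of pairs $(a,h)\in U\times V$. A \emph{$\mathcal P$-step} moves $a$ to $h$ for some $(a,h)\in\mathcal P$, and moves $k-1$ other agents of $U$ to better vacant houses outside $W$ with $\rho_i^+\ge\rho_i/B$. At least $M/(2K)$ agents of $U$ have $\rho_i>L$, and each has at least $2L/3-1-M-k\ge L/4$ suitable houses. So the next exchange is a $\mathcal P$-step with probability at least
\begin{equation}\label{eq:step}
c\,|\mathcal P|/(nm).
\end{equation}

Whenever $\Phi_U<M$, we require a \emph{repair}. This is a $\mathcal P$-step for the pairs in which $a$ has level at most 2, $h\notin W$, and $a$ prefers at least $(m-n)/B$ vacant houses to $h$. There are at least $cnm$ such pairs, so a repair has probability at least $c$. By the computation in \eqref{eq:gain}, it raises $\Phi_U$ by at least $k+1$. Any other step, together with the removal of one agent from $U$, lowers $\Phi_U$ by at most $D+K$. Hence each such step needs $O(1)$ repairs, and $\Phi_U\ge M/2$ holds throughout.

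While $|U|\ge\delta n+M$, choose a batch of $M$ agents of $U$, and let $W$ be their houses in $\mu^*$. First we empty $W$. When $j$ of its houses are occupied, necessarily by agents of $U$, let $\mathcal P$ pair their owners with the vacant houses outside $W$. By \eqref{eq:step} the step has probability at least $cj/n$. It lowers $j$, and repairs do not raise $j$.

Next we fill $W$. When $j$ agents of the batch remain, let $\mathcal P$ consist of their pairs $(a,\mu^*(a))$. The step has probability at least $cj/(nm)$, and the agent who is placed leaves $U$. Since $M\ge cn$, the whole batch succeeds with probability at least
\[
c^M\cdot\frac{M!}{n^M}\cdot\frac{M!}{(nm)^M}\ge e^{-O(M)}m^{-M}.
\]

So all batches succeed with probability at least $e^{-O(n)}m^{-n}$. At that point $|U|\le2\delta n$, and Lemma~3 gives a path to $\mu^*$ of length $O(\delta n)$. The market follows it with probability at least $m^{-O(\delta n)}$. \hfill$\blacksquare$

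\medskip

\textsl{Proof of Theorem 3}. Assume that $\delta<1/5$. In this proof $c$ and $C$ depend only on $\alpha$, $k$ and $\kappa$. Write $m'=m+1$ and $r_i=r_i(\mu(i))$, and put
\[
S=\sum_ir_i,\qquad\Lambda=\sum_i\ln(m'/r_i).
\]

With probability tending to one, the profile has the following property:
\begin{equation}\label{eq:Q}
\textstyle\text{every matching with }S\ge n^{1+\delta}\text{ has }\sum_i\rho_i\ge cS .
\end{equation}
Indeed, fix a set $V$ of at least $m-n$ houses and numbers $r_1,\dots,r_n$. Then $\sum_i|\{h\in V:r_i(h)<r_i\}|$ is a sum of independent hypergeometric variables with mean $(S-n)|V|/m$. It falls below half of its mean with probability at most $e^{-cS}$. There are only $e^{O(n\ln n)}$ choices of $V$ and the $r_i$.

Also $\E\Lambda(\mu_0)=O(n)$, so $\Lambda(\mu_0)<\delta n\ln n$ with probability tending to one. Fix a profile and a start with both properties. Let $\zeta$ be the first time at which $S<n^{1+\delta}$. By \eqref{eq:Q}, $\tau\ge\zeta$.

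We will choose a small $s>0$ and then a small $\theta>0$. Put $\xi=s\delta\theta$ and
\[
g(r)=(m'/r)^s+\xi\,(m'/r)^{1-\delta},\qquad\varphi(\mu)=\prod_ig(r_i).
\]
Note that $1\le g(r)\le2m'/r$. Let $\varphi'$ be the next value of $\varphi$. We claim that $\E[\varphi'/\varphi]\le1$ whenever $S\ge n^{1+\delta}$ and $\Lambda\ge\delta n\ln n$.

Let $p=\lfloor k/2\rfloor+1<k$. Among the $nm'$ pairs $(i,o)$ with $o\in H\cup\{\emptyset\}$, exactly $S$ satisfy $r_i(o)\le r_i$. Call these pairs \emph{upward}. Every exchange with $k$ movers can be listed as $p$ upward pairs followed by $k-p$ arbitrary pairs. There are $Q=S^p(nm')^{k-p}$ such lists. For each smaller number of movers there are at most $Q/S$ analogous lists.

Conversely, \eqref{eq:Q} provides $cS$ upward pairs with a vacant house, and each pair shares an agent or a house with only $O(n)=o(S)$ others. So $cQ\le Z\le2Q$, and each exchange has probability between $c/Q$ and $C/Q$.

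Let $A$ be the average of $g(r_i(o))/g(r_i)$ over upward pairs, and let $\bar g$ be the average of $g$ over $\{1,\dots,m'\}$. Since $\sum_{r\le r_i}(r_i/r)^a\le r_i/(1-a)$ for $0<a<1$, we have
\[
A\le\frac1\delta,\qquad A\le\frac1{1-s}+\frac{\xi nm'}{\delta S},\qquad\bar g\le\frac1{1-s}+\frac\xi\delta\le1+3s .
\]
In particular, exchanges with fewer than $k$ movers contribute $o(1)$ to $\E[\varphi'/\varphi]$.

\emph{Case 1: $S\ge\theta nm'$.} Then $A\le1+3s$. Bound the factor of each arbitrary pair by $g(r_i(o))$. All factors are now at least one, so summing over all lists gives
\[
\E\max(\varphi'/\varphi-1,0)\le C(A^p\bar g^{\,k-p}-1)+o(1)\le Cs+o(1).
\]

Since $\Lambda\ge\delta n\ln n$, at least $\delta n/3$ agents have $r_i\le m'n^{-\delta/2}$. Consider the exchanges whose last pair moves such an agent, and in which all $k$ movers take vacant houses of rank at least $m/\ln n$. The rank condition excludes only $o(S)$ pairs, so there are at least $c\delta Q$ of them. Each has $\varphi'/\varphi\le(C\ln n)^kn^{-s\delta/2}\le1/2$. Hence $\E[\varphi'/\varphi]\le1+Cs-c\delta+o(1)$. Choose $s$ so that $Cs<c\delta$.

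\emph{Case 2: $S<\theta nm'$.} By concavity, the average of $1/g(r_i)\le(r_i/m')^s$ over the agents is at most $\theta^s$. So $\E[\varphi'/\varphi]\le C\delta^{-p}(\bar g\theta^s)^{k-p}+o(1)$. This is below one for small $\theta$, which proves the claim.

If $\Lambda<\delta n\ln n$, then $\varphi$ and $\varphi'$ are at most $b=2^nn^{\delta n}(m')^k$. By \eqref{eq:d2}, $\E\varphi(\mu_{\min(t,\zeta)})\le(t+1)b$. At time $\zeta$ the inequality of arithmetic and geometric means gives $\Lambda\ge(1-\delta)n\ln n$, and so $\varphi\ge\xi^nn^{(1-\delta)^2n}$. Therefore
\[
\Pr(\tau\le t)\le(t+1)\,n^{-(1-4\delta)n}.
\]
Since $N=n^{(1+o(1))n}$ and $\delta$ is arbitrary, the theorem follows. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 4}. Here $\sigma=\infty$.

(i) Fix a non-wasteful $\mu^*$. By Lemma~2(b), every matching leads to one with $\Phi\ge M$. By Lemmas 1(c) and 3 with $U=I$, it then leads to $\mu^*$ by paths of two consecutive lengths. So there is a single recurrent class, and it is aperiodic.

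(ii) Use Lemma~2(a) with $T_i=\{\mu(i)\}$. Stationarity gives $\E_\pi z^Y\le nz^{n/2+k}$. Since $Y(\mu)\ge n-M$ and $M=o(n)$, we get $\pi(\mu)\le z^{-n/3}$.

(iii) By Lemma~2(b), $\pi(\Phi<M)\le e^{-cn}$ for a constant $B$. If $\Phi\ge M$, then at least $\lceil M/K\rceil$ agents each prefer more than $L\ge M$ vacant houses. That many of them can choose distinct ones. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 5}.

\emph{Step 1: balanced sets.} Call $V\subset H$ \emph{$\eta$-balanced} if for all $u_1,\dots,u_n\in[0,1]$,
\[
\Big|\sum_i\big(|\{h\in V:r_i(h)\le u_im\}|-u_i|V|\big)\Big|\le\eta nm .
\]
For every profile, each set with $|V|\ge m-n$ is $\frac{n+1}{m}$-balanced.

For uniformly random preferences, all sets are $n^{-1/3}$-balanced with probability tending to one. Indeed, by Hoeffding's inequality a given $V$ and given integer parts of the $u_im$ fail with probability at most $2\exp(-n^{1/3}m/2)$. There are at most $2^m(m+1)^n\le(2n+2)^m$ choices.

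In both cases of the theorem we may therefore assume that every set of vacant houses is $\eta$-balanced, for a constant $\eta$ as small as we wish.

\emph{Step 2: the expected change.} Write $F=F_\mu$ and $x=1-\int_0^1F$. This is the average of $\min(r_i(\mu(i))/m,1)$. Say that a property holds \emph{eventually} if there are $C,c>0$ such that, for every start and every $t\ge Cn$, the probability that $\sigma>t$ and the property fails at time $t$ is at most $e^{-cn}$.

By Lemmas 2(b) and 1(c), eventually $x\ge x_0$, for a constant $x_0>0$ that depends only on $\varepsilon$ and the weights.

Let $x\ge x_0$, and move a uniformly chosen agent to a uniformly chosen vacant house. Up to errors $O(\eta)$, he gains with probability $x$. The move raises $nF(u)$ by one with probability $u(1-F(u))$, and lowers it by one with probability $(1-u)F(u)$.

For small $\eta$ there are $\Theta(n^3m^3)$ exchanges, and all but $O(n^3m^2)$ of them consist of three such moves. So, up to $O(1/n)$ in total variation, the next exchange is a triple of independent moves reweighted by $\omega$ if all three gain, by $1$ if two gain, and by $0$ otherwise.

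The average weight is $\omega x^3+3x^2(1-x)$. Given that a particular mover loses, it is $x^2$. Given that he gains, it is $\omega x^2+2x(1-x)=x^2\lambda(x)$, where
\[
\lambda(x)=\omega-2+2/x\ge\omega .
\]
Hence
\begin{align}
\E[\Delta(nF(u))]&=\frac{3\big[\lambda(x)u(1-F(u))-(1-u)F(u)\big]}{\omega x+3(1-x)}+O(\eta+1/n)\notag\\
&=a\,\big(G_{\lambda(x)}(u)-F(u)\big)+O(\eta+1/n),\label{eq:drift}
\end{align}
where $a=a(x,u)\ge3\min(1,\omega)/\max(3,\omega)$.

\emph{Step 3: the fixed point.} Let $J(\lambda)$ be the integral in \eqref{eq:lambda}, so that
\[
J(\lambda)=1-\int_0^1G_\lambda(u)\,du=\int_0^1\Big(1+\lambda\frac{u}{1-u}\Big)^{-1}du .
\]
The Cauchy--Schwarz inequality gives $JJ''\ge2(J')^2$, so $2/J(\lambda)-\lambda$ is concave. It equals 2 at zero and tends to $-\infty$, because $\lambda J(\lambda)\to\infty$. Therefore it equals $2-\omega$ at exactly one point $\lambda^*$, is larger before this point, and is smaller after it. This point is the unique positive solution of \eqref{eq:lambda}.

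Let $x^*=J(\lambda^*)$ and $\Psi(x)=J(\lambda(x))$. Then $\lambda(x^*)=\lambda^*$. The map $\Psi$ is continuous and increasing on $(0,1]$, with $\Psi(x)>x$ for $x<x^*$ and $\Psi(x)<x$ for $x>x^*$. So its iterates converge to $x^*$ from every point.

\emph{Step 4: convergence.} Fix $x_0\le y\le y'\le1$ and $\gamma>0$, and let $\zeta$ be the first time at which $x\notin[y,y']$. We claim that if $\eta$ is small, then for $t\ge Cn$ the probability that $\zeta\ge t$ and the bounds
\begin{equation}\label{eq:sandwich}
G_{\lambda(y')}-\gamma\le F_{\mu_t}\le G_{\lambda(y)}+\gamma
\end{equation}
fail is at most $e^{-cn}$.

Fix $u$, and put $W_t=nF_{\mu_t}(u)$ and $w=n(G_{\lambda(y)}(u)+\gamma/3)$. The increments of $W_t$ are at most 3 in absolute value. By \eqref{eq:drift}, their mean is below a negative constant when $t<\zeta$ and $W_t\ge w$. So for a small constant $s>0$, \eqref{eq:d1} applies to $e^{sW_t}$, with a constant $q<1$ and $b=e^{s(w+3)}$. It gives
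\[
\Pr(\zeta\ge t,\ W_t>w+\gamma n/3)\le e^{-cn}
\]
for $t\ge Cn$, and for all $t$ if $W_0\le w$. The lower bound is symmetric. Since $F$ is monotone and $G_\lambda$ is continuous, finitely many values of $u$ suffice. This proves the claim.

Suppose that eventually $x\in[y,y']$. Apply the claim to the last $\lceil Cn\rceil$ steps before time $t$, with a union bound over these steps. It follows that \eqref{eq:sandwich} holds eventually. Integrating it, eventually $x\in[\Psi(y)-\gamma,\Psi(y')+\gamma]$.

Start from $[x_0,1]$ and iterate, intersecting each new interval with $[x_0,1]$. By Step~3, a fixed number of iterations with a small enough $\gamma$ brings the interval into any given neighbourhood of $x^*$. One more application of \eqref{eq:sandwich} shows that eventually $\sup_u|F-G_{\lambda^*}|\le\delta$. In case (i) we have $\sigma=\infty$, and in case (ii) we use \eqref{eq:sigma}. \hfill$\blacksquare$

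\medskip

\textsl{Proof of Proposition 1}. We may assume that all sets of houses are $\eta$-balanced with $\eta=n^{-1/3}$, and that $F_{\mu_0}(u)=u+o(1)$ uniformly in $u$. Direct exchanges keep every agent matched. All but $O(n^3)$ of them are chains in which $i$ takes $\mu(j)$, $j$ takes $\mu(l)$, and $l$ takes a vacant house $h$.

Choose $i,j,l,h$ independently and uniformly. For each mover, record whether he gains and whether he crosses the rank $um$. The indicator of each possible record is a difference of indicators of the form ``his new rank is at most $u_am$'', where the threshold $u_a$ depends only on the agent $a$.

Consider a product of three indicators of this form, one for each mover. For fixed $l$ and $h$, the last two restrict $\mu(j)$ to some set of houses. This set is balanced, so replacing the indicator of $i$ by its threshold changes the expectation by $O(\eta)$. In the same way we replace the indicator of $j$, and then that of $l$. Up to $O(\eta)$, the three records therefore have the same joint law as the three independent moves in Step~2 above.

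In a direct chain the loser can be $j$ or $l$, but not $i$. By symmetry this has the same effect as multiplying $w(2,1)$ by $2/3$. So \eqref{eq:drift} holds with $3\omega/2$ in place of $\omega$ whenever $x$ exceeds a positive constant. Define $\lambda(x)$, $\Psi$ and $x^*$ accordingly.

Choose $x_0<\min(x^*,1/2)$ with $\lambda(x_0)\ge1$, and let $\gamma=(\Psi(x_0)-x_0)/2$. Let $\zeta$ be the first time at which $x<x_0$. At that time the upper bound in \eqref{eq:sandwich} with $y=x_0$ fails, since it would imply $x>x_0$. As $F_{\mu_0}\le G_{\lambda(x_0)}+o(1)$, Step~4 gives $\Pr(\zeta=t)\le e^{-cn}$ for every $t$.

So $\zeta>e^{cn/2}$ with probability tending to one. Before $\zeta$ some agent prefers a vacant house, so $\tau\ge\zeta$. The rank law follows from Step~4 with this stopping time in place of $\sigma$, and a union bound over $t$. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 6}. (i) A secure house stays secure, and $FH(i)$ is secure after a turn of $i$. So after the first round the secure houses are exactly the first houses. From then on an agent acts if and only if he is unsatisfied, and he takes his second house.

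Call a house \emph{settled} if its owner is satisfied. A settled house stays settled. An exchange that settles no new house has the following form, which we call a \emph{rotation}. An unsatisfied agent $i$ takes $SH(i)=SH(j)$ from $j$. Agent $j$ takes $FH(j)=FH(l)$ from $l$. Agent $l$ receives what $i$ had and becomes unsatisfied.

Consider the bipartite multigraph on the first and second houses in which agent $i$ is an edge between $FH(i)$ and $SH(i)$. In any matching, the number of satisfied agents in a component is at most its number of edges and at most its number of vertices. So, by Theorem~1(ii), if the matching does not have minimal envy, then some component contains both an unsatisfied agent and an unsettled house $s$.

We show that a new house is then settled within $2n$ rounds. Suppose that only rotations occur. Then the component always contains an unsatisfied agent.

From each settled house draw an arrow to the other end of its owner's edge. Let $\mathcal T$ be the set of houses from which the arrows lead to $s$, including $s$. The \emph{depth} of a house in $\mathcal T$ is the length of its path to $s$. A rotation started by $i$ changes only two arrows: the one at $SH(i)$, and the one at the house to which $SH(i)$ pointed.

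First suppose that no unsatisfied agent has his second house in $\mathcal T$. While this lasts, rotations change arrows only outside $\mathcal T$, so $\mathcal T$ does not shrink. Since $\mathcal T$ is not the whole component, the edge of some agent $a$ has exactly one end in $\mathcal T$. The edge of a satisfied agent is an arrow, so it has both ends or neither end in $\mathcal T$. Thus $a$ is unsatisfied, and $FH(a)\in\mathcal T$.

Agent $a$ stays unsatisfied until his turn, when $SH(a)$ starts to point to $FH(a)$. So $\mathcal T$ gains a second house in every such round. There are at most $n$ second houses, so this phase ends within $n$ rounds.

Now suppose that some unsatisfied agents have their second house in $\mathcal T$. Let $d\le2(n-1)$ be the smallest depth of such a house, attained by agent $a$. The number $d$ is even. Consider a rotation started by $i$.

If $SH(i)$ has depth $d$, then the new unsatisfied agent has a second house of depth $d-2$, whose path is unchanged. Otherwise $SH(i)$ is not on the path from $SH(a)$ to $s$. Neither is the first house to which it points, since that would give $SH(i)$ depth at most $d$. So the path from $SH(a)$ is unchanged.

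Hence the smallest depth never rises, and while it is positive it falls by at least two in each round. When it is zero, the turn of the corresponding agent settles $s$. This takes at most $n$ further rounds, a contradiction.

At least one house is settled after the first round, and at most $n$ can be. So minimal envy is reached within $1+2n(n-1)\le2n^2$ rounds. It persists, because secure and settled houses remain so. If a popular matching exists, then by Theorem~1 every minimal envy matching is popular.

(ii) By (i), the minimal envy matchings form a closed set and all other matchings are transient. Within this set every exchange is a rotation, and all matchings have the same number of unsatisfied agents.

Consider the pairs $(\mu,i)$ in which $\mu$ has minimal envy and $i$ is unsatisfied. Map such a pair to $(\nu,l)$, where $\nu$ results from the turn of $i$ and $l$ is the new unsatisfied agent. This map is injective. Indeed, in $\nu$ agent $j$ is the owner of $FH(l)$, agent $i$ is the owner of $SH(j)$, and reversing the rotation recovers $\mu$. So the map is a bijection.

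Thus each minimal envy matching is entered by as many rotations as leave it, and each rotation has probability $1/n$. The transition matrix on this set is doubly stochastic. Hence the uniform distribution is stationary, and every minimal envy matching is recurrent. \hfill$\blacksquare$

\end{document}
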